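# The Least Dual Representation of a Continuous Quasiconvex Function on a Separable Closed Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a separable Banach space, possibly with empty interior, and let $V:C\to\mathbb R$ be continuous and quasiconvex. We show that there is a least closed family $\mathcal M$ of half-spaces of $C$ such that
$$V(x)=\sup\Big\{\inf_H V : x\in H\in\mathcal M\Big\}$$
whenever $x$ does not minimize $V$. Half-spaces and their convergence are defined within $C$, and the family depends only on the ordering induced by $V$. In the same way, every continuous convex function on $C$ is the supremum of a least closed family of upper semicontinuous affine functions with values in $[-\infty,\infty)$. No Lipschitz condition is needed. For lotteries on a compact metric space we obtain a least compact set of upper semicontinuous utilities, and examples show that continuous utilities do not suffice.

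## 1. Introduction

Let $C$ be a nonempty convex subset of a real Banach space $X$, with the relative topology. The set $C$ is *$\sigma$-convex* if it contains the sum of every convergent series $\sum\lambda_nx_n$ with $x_n\in C$, $\lambda_n\ge0$ and $\sum\lambda_n=1$. Closed convex sets and open convex sets have this property [11].

A *preference* is a complete and transitive relation $\succsim$ on $C$. It is *continuous* if its upper and lower contour sets are closed, and *mixture averse* if its lower contour sets are convex.[^1] When $X$ is separable, a preference has both properties exactly when it has a continuous quasiconvex utility function $V$ (see [5]). It need not have a convex one.

[^1]: Reversing the relation gives the corresponding results for preferences with convex upper contour sets.

A *half-space of $C$* is a relatively closed set $H\subset C$ such that $H$ and $C\setminus H$ are both convex. A family $\mathcal M$ of half-spaces *represents* $\succsim$ if, whenever $p\succ q$, some $H\in\mathcal M$ contains $p$ and consists of points strictly preferred to $q$. For a continuous utility $V$, this is the duality formula
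$$V(x)=\sup\Big\{\inf_H V: x\in H\in\mathcal M\Big\}\quad\text{for every $x$ that does not minimize $V$.}\tag{1.1}$$
Only mixture averse preferences can be represented, since each lower contour set is then an intersection of complements of half-spaces.

Ergin and Sarver [7] proved that a *convex, locally Lipschitz* function has a least weak\*-closed set of maximizers in its Fenchel–Moreau formula, provided that $X$ is separable and $C$ is a Baire space with dense affine hull. They also showed that their theorem fails for functions that are merely continuous, and fails if the maximum is replaced by a supremum. Our main result gives a least representation under assumptions on the relation alone. It needs neither a convex utility nor a Lipschitz condition. We first construct the family in question.

For $x\in C$, put
$$T(x)=\{y\in C: x+t(y-x)\succsim x\text{ for all }t\in[0,1]\},$$
$$S(x)=\{y\in C: x+s(x-y)\in C\text{ and }x+s(x-y)\prec x\text{ for all small }s>0\}.$$
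Moving toward a point of $T(x)$ does no harm. Moving slightly away from a point of $S(x)$ is possible and is harmful. We call $x$ *smooth* if $T(x)$ is the closure of $S(x)$ in $C$. In that case $T(x)$ turns out to be a half-space. Let
$$\mathcal N_\succsim=\{T(x):x\text{ is smooth}\}.$$

We write $H_n\to H$ for Kuratowski convergence in $C$. This means that every neighborhood of a point of $H$ meets all but finitely many $H_n$, while every other point of $C$ has a neighborhood meeting only finitely many $H_n$. For nonempty closed subsets of a compact $C$, it is convergence in the Hausdorff metric. A family of half-spaces is *closed* if it contains every half-space that is the limit of a sequence of its members. Let $\mathcal M_\succsim$ be the smallest closed family containing $\mathcal N_\succsim$.

Finally, an *affine* function on $C$ is a map $a:C\to[-\infty,\infty)$ with $a((1-t)x+ty)=(1-t)a(x)+ta(y)$ for $0<t<1$.

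**Theorem 1.1.** *Suppose (i) $X$ is a separable Banach space, (ii) $C\subset X$ is $\sigma$-convex, and (iii) $\succsim$ is a continuous, mixture averse preference on $C$. Then, for any closed family $\mathcal M$ of half-spaces of $C$, the following are equivalent:*

1. *$\mathcal M_\succsim\subset\mathcal M$.*
2. *$\mathcal M$ represents $\succsim$.*

*More precisely, $\mathcal N_\succsim$ represents $\succsim$, and each of its members is the limit of a sequence from any representing family. Each member of $\mathcal N_\succsim$ has the form $\{a\ge0\}$ for an upper semicontinuous affine function $a$, unique up to a positive factor.*

The proof, in Section 2, rests on a version of Mazur's smoothness theorem for convex sets that are open only relative to $C$. It also removes the Lipschitz assumption for convex functions. For a convex $f:C\to\mathbb R$, define its tangent at $x$ by
$$D_x(y)=f(x)+\inf_{0<t\le1}\frac{f(x+t(y-x))-f(x)}{t},\qquad y\in C.$$
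Call $x$ *smooth for $f$* if $(x,f(x))$ is smooth for the preference on $C\times\mathbb R$ with utility $f(y)-r$. The hypograph of an upper semicontinuous affine function is a half-space of $C\times\mathbb R$. Convergence and closedness for such functions refer to their hypographs.

**Theorem 1.2.** *Suppose $X$ and $C$ satisfy (i)–(ii), and $f:C\to\mathbb R$ is continuous and convex.*

1. *The smooth points of $f$ are dense in $C$, and $D_x$ is upper semicontinuous and affine at each of them. If $C$ is compact, then $D_x$ is affine for all $x$ in a residual subset of $C$.*
2. *A closed family $\mathcal A$ of upper semicontinuous affine minorants of $f$ satisfies $f=\sup_{a\in\mathcal A}a$ if and only if it contains $D_x$ for every smooth $x$.*

In these two theorems the affine functions need not come from $X^*$, and we do not assert that the suprema are attained. Assumption (ii) covers all closed convex sets, but not all the Baire sets allowed in [7].

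For lotteries, the affine functions are expected utilities and the supremum is attained. Let $Z$ be a compact metric space, and let $\Delta(Z)$ be its set of Borel probability measures with the topology of weak convergence. Let $\mathcal U$ be the set of upper semicontinuous $u:Z\to[-\infty,1]$ with $\max u=1$. It is a compact metric space under the Hausdorff distance between hypographs in $Z\times[-\infty,1]$. Put $H_u=\{q:\int u\,dq\ge0\}$. The set of *local utilities* at $p$ is
$$\Lambda(p)=\Big\{u\in\mathcal U:\int u\,dp\ge0,\ \text{ and }\int u\,dq<0\text{ for all }q\prec p\Big\}.$$
Let $B$ be the set of lotteries that are not local minima of $\succsim$. Let $U_\succsim$ be the closure of the set of all $u$ such that $\Lambda(p)=\{u\}$ for some $p\in B$.

**Theorem 1.3.** *Suppose $Z$ is a compact metric space and $\succsim$ is a continuous, mixture averse preference on $\Delta(Z)$.*

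1. *Every lottery has a local utility, and the lotteries in $B$ with exactly one form a dense $G_\delta$ subset of $B$. If no indifference class has an interior point, they form a dense $G_\delta$ subset of $\Delta(Z)$.*
2. *For closed $U\subset\mathcal U$, the following are equivalent: (a) $U_\succsim\subset U$; (b) $\{H_u:u\in U\}$ represents $\succsim$; (c) $U$ meets $\Lambda(p)$ whenever $p$ is not a worst lottery.*
3. *Let $Z=[0,1]$. Then $\succsim$ respects first-order stochastic dominance if and only if every $u\in U_\succsim$ is nondecreasing. It is averse to mean-preserving spreads if and only if every $u\in U_\succsim$ is concave.*

Both properties of $\succsim$ in part (3) are meant in the weak sense.

Our last result concerns menus. Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, for instance the simplex of lotteries over $d+1$ prizes. A *menu* is a nonempty compact convex $A\subset K$. We identify it with its support function $\sigma_A$ on the unit sphere $\mathbb S$, so that the menus form a compact convex subset of $C(\mathbb S)$.

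**Corollary 1.4.** *Suppose $\succsim$ is a continuous, mixture averse preference over menus such that $A\supset A'$ implies $A\succsim A'$. Then there is a least closed set $\Sigma\subset\Delta(\mathbb S)\times\mathbb R$ for which the half-spaces $\{A:\int\sigma_A\,d\mu\ge r\}$, $(\mu,r)\in\Sigma$, represent $\succsim$.*

These results address the question that motivated [7]: which unobserved actions does a preference reveal? Suppose $V=\sup_i g_i\circ a_i$. Here the continuous affine function $a_i$ is the payoff of action $i$, and the nondecreasing function $g_i$ accounts for its cost, which need not be additive. The sets $\{a_i\ge r\}$ then represent the preference. By Theorem 1.1, every such model contains $\mathcal M_\succsim$ in its closure, and $\mathcal M_\succsim$ already suffices for (1.1).

Corollary 1.4 applies this to the domain of the costly contemplation model [8]. It identifies the normalized measures without that model's Lipschitz axiom or its independence axiom for degenerate decisions. Theorem 1.3(3) is Machina's characterization of risk attitudes by local utilities [13], with mixture aversion in place of his differentiability assumption; see [3] for another extension. Earlier uniqueness theorems have a different form. In [4] the dual function is identified on a fixed set of dual variables, and in [2] the minimal set of utilities of a cautious expected utility preference is identified up to its closed convex hull.

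## 2. Proofs of Theorems 1.1 and 1.2

It is convenient to work with one contour set at a time. Assume (i)–(ii), and fix a convex set $L\subset C$ that is open in $C$.

**Definition 2.1.** For $x\in C\setminus L$, let
$$T(x)=\{y\in C:[x,y]\cap L=\emptyset\},\qquad S(x)=\{y\in C:x+s(x-y)\in L\text{ for all small }s>0\}.$$
The point $x$ is *smooth* if $T(x)$ is the closure of $S(x)$ in $C$. A half-space *supports $L$ at $x$* if it contains $x$ and misses $L$.

Taking $L=\{y:y\prec x\}$ recovers the definitions in the Introduction.

**Definition 2.2.** For $x\in C$ and $0<\varepsilon\le1$, let
$$O_\varepsilon(x)=\{x':\|x'-x\|<\varepsilon\text{ and }x'\in(1-t)x+tC\text{ for some }t\in[0,\varepsilon)\}.$$
A set $G\subset C$ is *mixture open* if each $x\in G$ has $O_\varepsilon(x)\subset G$ for some $\varepsilon$.

The sets $(1-t)x+tC$ increase with $t\in[0,1]$, so $O_\varepsilon(x)$ is convex. A mixture with weight $t$ followed by one with weight $s$ is a mixture with weight at most $s+t$, so $O_\varepsilon(x)$ is mixture open. Finite intersections of mixture open sets are mixture open.

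The central step is the following theorem.

**Theorem 2.3.** *Suppose $X$ and $C$ satisfy (i)–(ii), and $L\subset C$ is convex and relatively open. If $x_0\in C\setminus L$ and $p\in S(x_0)$, then every $O_\varepsilon(x_0)$ contains a smooth point $x$ with $p\in S(x)$.*

For $C=X$, this is essentially Mazur's theorem on smooth points of convex bodies [14]. Its finite-dimensional ancestor says that a convex body is the intersection of its tangent half-spaces [16, Theorem 18.8]. The extensions to domains with empty interior known to us [1, 7, 15, 18, 19] work with locally Lipschitz functions or with operators taking values in $X^*$. Here there need not be a supporting functional in $X^*$, and behavior in a dense set of directions fixed in advance need not control the other directions.

We therefore choose the directions during the construction. A small step toward $y$ makes it possible to step away from $y$ afterwards, and the information so gained survives all sufficiently small further mixtures. The idea of stepping in a direction to secure a one-sided estimate goes back to Kenderov's work on monotone operators [12]. The nested choice follows the usual proof of Baire's theorem.

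**Lemma 2.4.** *Let $x\in C\setminus L$.*

1. *$T(x)$ is relatively closed, contains $x$, and misses $L$. The sets $C\setminus T(x)$ and $S(x)$ are convex, and $S(x)\subset T(x)$.*
2. *If $x$ is smooth, then $T(x)$ is the only half-space supporting $L$ at $x$.*
3. *If $S(x)\ne\emptyset$, then $(1-\lambda)x+\lambda w\in L$ for all $w\in L$ and $\lambda\in(0,1]$.*

*Proof.* (1) The first assertion is immediate, since $L$ is open. Convexity of $S(x)$ follows from that of $L$. If $y\in S(x)\setminus T(x)$, then $x$ lies between two points of $L$, which is impossible.

Suppose $w_i=x+t_i(y_i-x)\in L$ with $t_i\in(0,1]$, and let $y=\alpha_1y_1+\alpha_2y_2$ be a convex combination. Put $\beta=\alpha_1/t_1+\alpha_2/t_2\ge1$. Then $x+(y-x)/\beta$ is a convex combination of $w_1$ and $w_2$. Hence $y\notin T(x)$.

(2) By (1), $T(x)$ is a supporting half-space. Let $H$ be another. Convexity of $H$ gives $H\subset T(x)$. If $y\in S(x)$, then $x$ lies between $y$ and a point outside $H$, so convexity of $C\setminus H$ gives $y\in H$. Since $H$ is closed, $H=T(x)$.

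(3) Take $y\in S(x)$ and $\lambda<1$. For small $\delta>0$, put $\alpha=\lambda/(1-\delta)<1$ and $s=\alpha\delta/(1-\alpha)$. Then
$$(1-\lambda)x+\lambda w=\alpha\big[(1-\delta)w+\delta y\big]+(1-\alpha)\big[x+s(x-y)\big].$$
Both bracketed points belong to $L$ when $\delta$ is small. $\square$

For $y\in C$ and $\theta\in(0,1]$, define
$$G(y,\theta)=\{(1-t)w+ty:w\in L,\ 0<t<\theta\}.$$

**Lemma 2.5.** *Each $G(y,\theta)$ is mixture open. For $x\in C\setminus L$, we have $y\in S(x)$ if and only if $x\in G(y,\theta)$ for every $\theta$. If $S(x)\neq\emptyset$, then $x\in G(y,1)$ already implies $y\in S(x)$.*

*Proof.* Let $x=(1-t)w+ty$ with $w\in L$ and $0<t<\theta$. Consider $x'=(1-s)x+sz\in O_\varepsilon(x)$, with $z\in C$ and $s<\varepsilon$. Put $t'=(1-s)t\in(0,\theta)$. Then $x'=(1-t')w'+t'y$, where
$$w'=\frac{(1-s)(1-t)w+sz}{1-t'}=\frac{x'-t'y}{1-t'}.$$
The first expression shows that $w'\in C$. The second shows that $w'\to w$ as $\varepsilon\to0$, uniformly in $x'$. Thus $w'\in L$ for small $\varepsilon$, which proves the first assertion.

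Membership in $G(y,\theta)$ means that $x+s(x-y)\in L$ for some $s>0$ with $s/(1+s)<\theta$. The second assertion therefore follows from convexity of $L$, and the third from Lemma 2.4(3). $\square$

For $p\in C$, write $E_p=\{x\in C\setminus L:p\in S(x)\}$. The next lemma converts a direction in $T$ into a nearby direction in $S$.

**Lemma 2.6.** *Let $G$ be mixture open and $x\in E_p\cap G$. Suppose a relatively open set $W\subset C$ meets $T(x)$. Then there is $x'\in E_p\cap G$ such that $W$ meets $S(x')$.*

*Proof.* Choose $\varepsilon$ with $O_\varepsilon(x)\subset G\cap G(p,1)$. Take $y\in W\cap T(x)$ and $\eta\in(0,1)$ such that $y'=(1-\eta)y+\eta p\in W$. For small $t>0$, set
$$w_t=x+\frac{t\eta}{1-t}(x-p),\qquad v_t=(1-t)w_t+ty'=x+t(1-\eta)(y-x).$$
Then $w_t\in L$ because $p\in S(x)$, and $v_t\notin L$ because $y\in T(x)$. Both points approach $x$ along fixed segments in $C$, so both lie in $O_\varepsilon(x)$ for small $t$.

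Fix such a $t$, and let $x'$ be the first point outside $L$ on the segment from $w_t$ to $v_t$. This segment points toward $y'$, and its points before $x'$ lie in $L$. Hence $y'\in S(x')$. Also $x'\in O_\varepsilon(x)\subset G\cap G(p,1)$, so Lemma 2.5 gives $p\in S(x')$. $\square$

**Lemma 2.7.** *Suppose $\varepsilon_0\le1/2$, $\varepsilon_{n+1}\le\varepsilon_n/2$, and $x_{n+1}\in O_{\varepsilon_n}(x_n)$ for all $n$. Then $(x_n)$ converges to a point of $\bigcap_nO_{2\varepsilon_n}(x_n)$.*

*Proof.* The sequence has a limit $x\in X$, and $\|x-x_n\|<2\varepsilon_n$. Write $x_{k+1}=(1-t_k)x_k+t_kz_k$ with $z_k\in C$ and $0\le t_k<\varepsilon_k$. The numbers
$$t_k\|z_k\|\le\|x_{k+1}-x_k\|+t_k\|x_k\|$$
are summable. Put $\pi_n=\prod_{k\ge n}(1-t_k)$. Iterating the recursion and using dominated convergence gives
$$x=\pi_nx_n+\sum_{k\ge n}t_k\pi_{k+1}z_k.$$
The coefficients in the series add up to $1-\pi_n\le\sum_{k\ge n}t_k<2\varepsilon_n$. By $\sigma$-convexity, $x\in\pi_nx_n+(1-\pi_n)C$. $\square$

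*Proof of Theorem 2.3.* Let $W_0,W_1,\dots$ be a base for the relative topology of $C$. We construct mixture open sets $G_n$ and points $x_n\in E_p\cap G_n$, starting with $G_0=O_\varepsilon(x_0)$.

Put $\varepsilon_{-1}=1$. Given $x_n$ and $G_n$, choose $\varepsilon_n\le\varepsilon_{n-1}/2$ such that
$$O_{2\varepsilon_n}(x_n)\subset G_n\cap G\big(p,\tfrac1{n+1}\big).$$
There are two cases.

(a) Some $x'\in E_p\cap O_{\varepsilon_n}(x_n)$ has $T(x')\cap W_n\ne\emptyset$. By Lemma 2.6, choose $x_{n+1}\in E_p\cap O_{\varepsilon_n}(x_n)$ and $y_n\in S(x_{n+1})\cap W_n$. Put $G_{n+1}=O_{\varepsilon_n}(x_n)\cap G(y_n,1)$.

(b) There is no such point. Put $x_{n+1}=x_n$ and $G_{n+1}=O_{\varepsilon_n}(x_n)$.

By Lemma 2.7, $x=\lim x_n$ belongs to every $G_n$ and every $G(p,1/(n+1))$. Since $L$ is open, $x\notin L$. Thus $x\in E_p$ by Lemma 2.5.

Suppose $T(x)$ meets $W_n$. As $x\in G_{n+1}\subset O_{\varepsilon_n}(x_n)$, the point $x$ itself shows that case (a) occurred at step $n$. Therefore $x\in G(y_n,1)$, and Lemma 2.5 gives $y_n\in S(x)\cap W_n$. So $S(x)$ is dense in $T(x)$. $\square$

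Two further lemmas describe the half-space at a smooth point.

**Lemma 2.8.** *Let $x$ be smooth, and let $H_n$ be half-spaces containing $x$. Suppose each point of $L$ has a neighborhood that meets only finitely many $H_n$. Then each $y\in S(x)$ lies in $H_n$ for all large $n$, and $H_n\to T(x)$.*

*Proof.* If $y\in S(x)$, then $x$ lies between $y$ and some $w\in L$. For large $n$ we have $w\notin H_n$, which forces $y\in H_n$. Since $S(x)$ is dense in $T(x)$, this gives the first half of the convergence.

For the second half, suppose $y_k\in H_{n_k}$, $n_k\to\infty$, and $y_k\to y\in C$. For $t\in[0,1]$, the points $(1-t)x+ty_k\in H_{n_k}$ converge to $(1-t)x+ty$, which therefore is not in $L$. Hence $y\in T(x)$. $\square$

**Lemma 2.9.** *If $x$ is smooth, then $T(x)=\{a\ge0\}$ for an upper semicontinuous affine function $a$, unique up to a positive factor. Moreover, for each $r\in\mathbb R$ there are $m\in C$ and $t\in(0,1)$ such that, for all $y\in C$,*
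$$a(y)\ge r\iff(1-t)m+ty\in T(x).\tag{2.1}$$

*Proof.* Write $H=T(x)$. Fix $p\in S(x)$, put $d=p-x$, and choose $\kappa>0$ with $w=x-\kappa d\in L$. Let $K_+$ be the set of $v\in X$ such that $x+\tau v\in H$ for all small $\tau>0$. Define $K_-$ in the same way with $C\setminus H$ in place of $H$. These are disjoint convex cones, with $d\in K_+$.

If $z\in H$, then $z-x\in K_+$. If $z\in C\setminus H$, then $z-x\in K_-$, by Lemma 2.4(3) applied to the open convex set $C\setminus H\supset L$.

Given $r$, take $t\in(0,1)$ so small that $m=x-\frac{tr}{1-t}d$ lies in $[w,p]$. A single $t$ works for all $r$ in a bounded interval. For $y\in C$,
$$(1-t)m+ty=x+t(y-x-rd).$$
Hence $y-x-rd$ belongs to $K_+$ if this point is in $H$, and to $K_-$ otherwise. Define
$$a(y)=\sup\{r:y-x-rd\in K_+\}.$$
The set in braces is closed because $H$ is closed. It is downward closed because $d\in K_+$. This proves (2.1), and with it upper semicontinuity and the equality $H=\{a\ge0\}$.

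For small $\delta>0$ we have $(1-\delta)w+\delta y\in L$, so $y-x-\frac{(1-\delta)\kappa}{\delta}d\in K_-$. Thus $a(y)<\infty$. Convexity of $K_+$ makes $a$ concave, and convexity of $K_-$ makes it convex. So $a$ is affine.

Finally, let $b$ be affine with $H=\{b\ge0\}$. Since $b(x)\ge0$, the function $b$ is finite on $[w,p]$. It is negative on $[w,x)$, so $b(x)=0$ and $b(p)>0$. Then $b((1-t)m+ty)=t\,(b(y)-rb(p))$, and (2.1) yields $b=b(p)\,a$. $\square$

We now return to preferences, and fix a continuous quasiconvex utility $V$.

**Lemma 2.10.** *Suppose $V(q)<c<V(p)$, and let $x_0$ be the first point on the segment from $q$ to $p$ at which $V=c$. Every neighborhood of $x_0$ contains a smooth point $x$ of $\succsim$ with $V(x)=c$ and $p\in S(x)$.*

*Proof.* For $L=\{V<c\}$ we have $p\in S(x_0)$. The point $x$ given by Theorem 2.3 lies in the closure of $L$ but not in $L$. Hence $V(x)=c$ and $L=\{y:y\prec x\}$. $\square$

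*Proof of Theorem 1.1.* ($1\Rightarrow2$): Given $p\succ q$, choose $x$ as in Lemma 2.10. Then $p\in T(x)$, and $V\ge c>V(q)$ on $T(x)$. So $\mathcal N_\succsim$ represents $\succsim$, as does every larger family.

($2\Rightarrow1$): Let $\mathcal M$ be any representing family and let $x$ be smooth. Since $S(x)\ne\emptyset$, there are $q_n\prec x$ with $q_n\to x$. Choose $H_n\in\mathcal M$ with $x\in H_n$ and $V>V(q_n)$ on $H_n$. By continuity of $V$, Lemma 2.8 applies with $L=\{y:y\prec x\}$. Thus $H_n\to T(x)$. If $\mathcal M$ is closed, it contains $\mathcal N_\succsim$ and hence $\mathcal M_\succsim$.

The last assertion of the theorem is Lemma 2.9. $\square$

*Proof of Theorem 1.2.* Work in the $\sigma$-convex set $C\times\mathbb R$ with $L=\{(y,r):r>f(y)\}$, and write $\hat x=(x,f(x))$. Directly from the definitions, $T(\hat x)$ is the hypograph of $D_x$. By Lemma 2.4, $D_x$ is always upper semicontinuous and convex, and it is affine when $x$ is smooth. Also $D_x\le f$.

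Let $y\in C$ and $r<f(y)$. Then $(y,r)\in S(\hat y)$. Theorem 2.3 gives smooth points arbitrarily near $\hat y$ whose set $S$ contains $(y,r)$. They lie on the boundary of $L$, which is the graph of $f$. So there are smooth points $x$ of $f$, arbitrarily near $y$, with
$$(y,r)\in S(\hat x),\qquad\text{and in particular } D_x(y)\ge r.\tag{2.2}$$
This proves density, and also the "if" part of (2).

Conversely, let $x$ be smooth, and let $a_n\le f$ be upper semicontinuous affine functions with $\delta_n=f(x)-a_n(x)\to0$. Lemma 2.8 applies to the hypographs of $a_n+\delta_n$. Therefore
$$a_n\to D_x,\qquad\text{and}\qquad\liminf_n a_n(y)\ge r\ \text{ whenever }(y,r)\in S(\hat x).\tag{2.3}$$
Any family with supremum $f$ contains such a sequence. This completes (2).

Now let $C$ be compact. The function $(x,y)\mapsto D_x(y)$ is an infimum of continuous functions, so
$$\Phi(x)=\{(y,r)\in C\times[-\infty,\max f]:r\le D_x(y)\}$$
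has a closed graph. Fort's theorem [9] states that a closed-graph map from a metric space to the nonempty closed subsets of a compact metric space is Hausdorff continuous on a residual set. At a continuity point $x$, choose smooth $x_n\to x$. The hypograph of $D_x$ is the limit of the convex hypographs of $D_{x_n}$, so it is convex. Thus $D_x$ is affine. $\square$

## 3. Proofs of Theorem 1.3 and Corollary 1.4

Let $(h_k)$ be dense in the unit ball of $C(Z)$. The map $p\mapsto(2^{-k}\int h_k\,dp)_k$ identifies $\Delta(Z)$ with a compact convex subset of $l_2$, so Section 2 applies.

We use the standard description of convergence of hypographs. For upper semicontinuous functions on $Z$, we have $u_n\to u$ exactly when both of the following hold:

- $\limsup u_n(z_n)\le u(z)$ whenever $z_n\to z$;
- each $z$ is the limit of points $z_n$ with $u_n(z_n)\to u(z)$.

**Lemma 3.1.** *Let $u_n,u:Z\to[-\infty,\infty)$ be upper semicontinuous, with $u_n\to u$.*

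1. *If $p_n\to p$, then $\limsup\int u_n\,dp_n\le\int u\,dp$.*
2. *If $\int u\,dp>r$ and $W$ is a neighborhood of $p$, then for all large $n$ there is $q\in W$ with $\int u_n\,dq>r$.*

*Proof.* (1) If $h>u$ is continuous, compactness gives $u_n<h$ for large $n$. So the upper limit is at most $\int h\,dp$. The infimum over such $h$ is $\int u\,dp$.

(2) Partition $Z$ into finitely many Borel sets of small diameter. Move the mass of each cell to a maximizer of $u$ on its closure. This gives a finitely supported lottery in the interior of $W$ with expected utility above $r$. Now replace each of its atoms $z$ by points $z_n\to z$ with $u_n(z_n)\to u(z)$. $\square$

**Lemma 3.2.** *Suppose $u_n\to u$ in $\mathcal U$, $p_n\to p$, and $c_n\to V(p)$. If $p_n\in H_{u_n}$ and $V\ge c_n$ on $H_{u_n}$, then $u\in\Lambda(p)$.*

*Proof.* Lemma 3.1(1) gives $\int u\,dp\ge0$. Suppose that $q\prec p$ and $\int u\,dq\ge0$. After mixing $q$ slightly with a prize at which $u=1$, we may assume $\int u\,dq>0$. Choose $c$ with $V(q)<c<V(p)$. By Lemma 3.1(2), $H_{u_n}$ meets $\{V<c\}$ for all large $n$. This contradicts $c_n\to V(p)$. $\square$

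*Proof of Theorem 1.3.* (1) If $p$ is a worst lottery, the constant $1$ belongs to $\Lambda(p)$. Otherwise take $c_n\uparrow V(p)$ with $\min V\le c_n<V(p)$. Strictly separate $p$ from the compact convex set $\{V\le c_n\}$. This gives $u_n\in C(Z)$ whose integral is positive at $p$ and negative on that set. Rescale so that $\max u_n=1$. By Lemma 3.2, any cluster point of $(u_n)$ in $\mathcal U$ lies in $\Lambda(p)$.

Let $x$ be smooth, so that $x\in B$. For $u\in\Lambda(x)$, Lemma 2.4(2) gives $H_u=T(x)$. By Lemma 2.9 and the normalization, $\Lambda(x)$ is a singleton.

Every convex open set on which $V$ is not constant contains a smooth point, by Lemma 2.10. So smooth points are dense in $B$, and dense in $\Delta(Z)$ if no indifference class has an interior point.

By Lemma 3.2, $\Lambda$ has a closed graph. As $\mathcal U$ is compact, each set $\{p:\operatorname{diam}\Lambda(p)\ge1/n\}$ is closed, so the lotteries with one local utility form a $G_\delta$ set. The set $B$ is also $G_\delta$, because having a strictly worse lottery at distance less than $1/n$ is an open condition.

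(2) Under (a), the family $\{H_u:u\in U\}$ contains $\mathcal N_\succsim$. So (b) follows from Theorem 1.1.

Assume (b), and suppose $p$ is not a worst lottery. Take $q_n\prec p$ with $V(q_n)\to V(p)$. Choose $u_n\in U$ with $p\in H_{u_n}$ and $V>V(q_n)$ on $H_{u_n}$. Compactness and Lemma 3.2 give (c).

Under (c), $U$ contains each singleton $\Lambda(p)$ with $p\in B$. Since $U$ is closed, (a) follows.

(3) Write $q'\trianglerighteq q$ for the relevant order: either $q'$ stochastically dominates $q$, or $q$ is a mean-preserving spread of $q'$.

Suppose every $u\in U_\succsim$ has the stated shape, and let $q'\trianglerighteq q$. Then $\int u\,dq'\ge\int u\,dq$, so every $H_u$ containing $q$ contains $q'$. By (2), $q\succ q'$ is impossible.

Conversely, suppose $\succsim$ respects $\trianglerighteq$. This order is preserved by mixing with a common lottery. Hence $q\in T(x)$ and $q'\trianglerighteq q$ imply $q'\in T(x)$. If $x$ is smooth with local utility $u$, then (2.1) shows that $\int u\,dq'\ge\int u\,dq$ whenever $q'\trianglerighteq q$. Lotteries with one or two atoms now show that $u$ is nondecreasing, or concave, respectively.

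Both properties pass to limits, by the description of convergence above. By (2), $U_\succsim$ is the closure of the set of local utilities at smooth points, since that closure represents $\succsim$ and lies in $U_\succsim$. $\square$

*Proof of Corollary 1.4.* Let $A$ be a smooth menu contained in the interior of $K$. Say that $(\mu,r)\in\Delta(\mathbb S)\times\mathbb R$ *separates at $A$* if
$$\int\sigma_A\,d\mu\ge r\ge\int\sigma_{A'}\,d\mu\qquad\text{for all }A'\prec A.$$

Such a pair exists. The set of $g\in C(\mathbb S)$ with $g<\sigma_{A'}$ for some $A'\prec A$ is nonempty, open, convex and downward closed. By monotonicity it does not contain $\sigma_A$. A nonzero functional separating it from $\sigma_A$ is a positive measure, which we normalize.

The pair is unique. Indeed, $\int\sigma_K\,d\mu>r$, so mixing $A'$ slightly with $K$ shows that the second inequality is strict. By Lemmas 2.4(2) and 2.9, the pair defines the half-space $T(A)$, and the function $A'\mapsto\int\sigma_{A'}\,d\mu-r$ is determined up to a positive factor. Differences of support functions are dense in $C(\mathbb S)$ [17, Section 1.7], and $K$ contains a homothetic copy of every compact convex set. Hence the probability measure $\mu$ is determined, and then so is $r$.

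Let $\Sigma$ be the closure of the set of these pairs. Given menus $P\succ Q$, take $Q'\prec P$ inside the interior of $K$, by shrinking $Q$ slightly toward an interior point. Apply Lemma 2.10 to $Q'$ and $P$ at a level $c>V(Q)$. The menu $x_0$ in that lemma lies inside the interior of $K$, and so do all nearby menus. We obtain a pair in $\Sigma$ whose half-space contains $P$ and lies strictly above $Q$. Thus $\Sigma$ represents $\succsim$.

Finally, let $\Sigma'$ be closed and representing, and let $A$ be as above. Take $Q_n\prec A$ with $Q_n\to A$. Choose $(\mu_n,r_n)\in\Sigma'$ whose half-space contains $A$ and lies strictly above $Q_n$. The numbers $r_n$ are bounded, since $\int\sigma_{Q_n}\,d\mu_n<r_n\le\int\sigma_A\,d\mu_n$. Every cluster point of $(\mu_n,r_n)$ separates at $A$. Hence $\Sigma\subset\Sigma'$. $\square$

## 4. Examples

We first compare Theorem 1.2 with the results and counterexamples of [7].

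**Example 4.1.** Suppose $C$ is closed with dense affine hull, and $f$ is convex and Lipschitz. At a smooth point $x$, each subgradient $x^*\in X^*$ defines a supporting half-space. By Lemma 2.4(2), the subgradient is unique and $D_x=\langle\cdot,x^*\rangle-f^*(x^*)$. These subgradients exist and are bounded by [7, Lemma 2.5]. Their weak\* closure is therefore compact, and it represents $f$ by Theorem 1.2. By [7, Corollary 1.3], it equals the minimal set of Ergin and Sarver.

Now let $C=\{x\in l_1:|x_i|\le i^{-3}\}$. For $f(x)=\sum ix_i$, their construction gives the empty set [7, Example 3.1], whereas the least family in Theorem 1.2 is $\{f\}$. In [7, Example 3.2], the zero function is the supremum of the functions $i^2x_i-1/i$, whose slopes form a weak\*-closed set omitting $0$. These functions converge to $0$ uniformly on $C$, so they do not form a closed family in our sense.

The next example shows that discontinuous local utilities are unavoidable, even when the upper contour sets are convex as well. It is an M-estimator in the sense of Huber [10], and it has the implicit form studied by Dekel [6].

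**Example 4.2.** Let $Z=[0,1]$, and let $V(p)$ be the unique $c\in\mathbb R$ minimizing
$$\int\Big(|z-c|+\tfrac12(z-c)^2\Big)\,dp(z).$$
The minimizer lies in $[0,1]$ and depends continuously on $p$. Put
$$u_c(z)=\begin{cases}z-c+1,&z\ge c,\\ z-c-1,&z<c.\end{cases}$$
The left derivative of the objective at $c$ is $-\int u_c\,dp$. So $V(p)\ge c$ exactly when $\int u_c\,dp\ge0$, and $V$ is quasiconvex.

The compact set $\{u_c/(2-c):0\le c\le1\}$ represents the preference. It equals $U_\succsim$, since Lemma 2.10 gives a smooth point at each level $c\in(0,1)$.

We claim that no lottery $p$ with full support and $c=V(p)\in(0,1)$ has a local utility $v\in C(Z)$. Suppose it does. Then $v<0$ on $[0,c)$, and two-point lotteries give
$$\frac{v(z_2)}{u_c(z_2)}\le\frac{v(z_1)}{u_c(z_1)}\qquad\text{for }z_1<c\le z_2.$$
Since $\max v=1$, it follows that $v\le\lambda u_c$ for some $\lambda>0$. Continuity from the left gives $v(c)\le-\lambda$.

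Let $\tilde u_c$ agree with $u_c$ except that $\tilde u_c(c)=-1$. Then $v\le\lambda\tilde u_c$, with strict inequality on an interval to the right of $c$. The right derivative of the objective at its minimizer is $-\int\tilde u_c\,dp\ge0$. Hence $\int v\,dp<0$, a contradiction.

Our final example shows that a convex function may have no minimal representation by continuous utilities at all.

**Example 4.3.** On $\Delta([0,1])$, let
$$f(p)=\max_{0\le c\le1}a_c(p),\qquad a_c(p)=p([c,1])+c.$$
This is one plus the one-sided Kolmogorov–Smirnov distance from the uniform distribution. It is convex. It is upper semicontinuous because $a_c(p)$ is jointly upper semicontinuous in $(c,p)$. It is lower semicontinuous because it also equals $\sup_c\,[p((c,1])+c]$.

By Lemma 3.1, the family $\{a_c\}$ is closed. By Theorem 1.2, it contains $D_x$ for every smooth $x$.

Let $U\subset C[0,1]$ be any norm-closed set with $f(p)=\sup_{v\in U}\int v\,dp$. Such sets exist by the Fenchel–Moreau theorem. Since $f$ is not constant, there is $v\in U$ with $v\ne1$. Take $0<\delta<\min\{1/2,\|v-1\|_\infty\}$, and delete from $U$ the open $\delta$-ball about $v$. We show that the remaining closed set still represents $f$.

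Fix $p$ and $r<f(p)$. By (2.2), there is a smooth $x$ with $(p,r)\in S(\hat x)$. Choose $v_n\in U$ with $\int v_n\,dx\to f(x)$. By (2.3), $\liminf\int v_n\,dp\ge r$, and the expected utilities of the $v_n$ converge to some $a_c$.

If infinitely many $v_n$ had been deleted, we would have $|\mathbf 1_{[c,1]}+c-v|\le\delta$ on $[0,1]$. For $c>0$ this is impossible because of the jump at $c$. For $c=0$ it contradicts the choice of $\delta$. So all but finitely many $v_n$ remain, and $U$ is not minimal.
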